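\documentclass[11pt,letterpaper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\left\lVert #1\right\rVert}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\Zsp}{\mathbb{Z}}
\newcommand{\Tsp}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Cone}{\mathcal{C}}
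\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Convex linearizations of Wasserstein space]{Convex linearizations of Wasserstein space: the optimal exponent and a converse to Brenier's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linearized optimal transport identifies the probability measures on a convex body of $\Rsp^d$ with a convex subset of a Hilbert space, in a bi-H\"older way. We study all identifications of this kind. For the $1$-Wasserstein distance, we prove that the optimal H\"older exponent is $\frac{d+2}{2d+2}$, and we reach it up to a logarithm with an explicit map. If $d\geq2$ and each measure is represented by a random vector with that law, as it is by its Brenier map, then convexity alone limits the exponent to $\frac14$ for $\Wass_1$ and to $\frac13$ for $\Wass_2$. Finally, we prove a converse to Brenier's theorem: a continuous representation by random vectors that has a convex image and remains unique after conditioning is a Brenier map, a Gauss transport, or a layered combination of the two.
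\end{abstract}

\maketitle

\section{Introduction}

Let $\Y\subset\Rsp^d$ be a convex body, that is, a compact convex set with nonempty interior, and let $\Prob(\Y)$ be the set of probability measures on $\Y$. For $1\leq q<\infty$, the $q$-Wasserstein distance is given by
$$\Wass_q(\mu,\nu)^q=\min_\gamma\int\nr{x-y}^q\dd\gamma(x,y),$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Each of these distances induces the weak topology, for which $\Prob(\Y)$ is compact. Fix a probability density $\rho$ on $\Rsp^d$. By the theorems of Brenier \cite{Brenier} and McCann \cite{McCann}, exactly one gradient of a convex function $T_\mu$ pushes $\rho$ forward to $\mu$. The map $\mu\mapsto T_\mu\in\LL^2(\rho,\Rsp^d)$ is the model for the following definition.

\begin{definition}[Linearizations]\label{def:lin}
A \emph{linearization} of $\Prob(\Y)$ is a homeomorphism $F$ from $\Prob(\Y)$ onto a convex subset of a Hilbert space. We say that $F$
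\begin{itemize}
\item has \emph{exponent} $\alpha/\beta$ for $\Wass_q$, where $\alpha,\beta>0$, if there are $c,C>0$ such that for all $\mu,\nu$,
$$c\,\Wass_q(\mu,\nu)^\beta\leq\nr{F(\mu)-F(\nu)}\leq C\,\Wass_q(\mu,\nu)^\alpha;$$
\item is \emph{Lagrangian} if the Hilbert space is $\LL^2(\Omega,\Rsp^d)$ for some probability space $(\Omega,\PP)$, and $F(\mu)$ has law $\mu$ for every $\mu$.
\end{itemize}
\end{definition}

\subsection*{Linearized optimal transport and convexity}
The use of $\mu\mapsto T_\mu$ to analyse measure-valued data was proposed in \cite{LOT} and is known as linearized optimal transport. Delalande and M\'erigot \cite{DM} gave it a mathematical foundation by proving that this map is bi-H\"older, and they pointed to the convexity of its image as one of its advantages. The two properties play different roles. The H\"older bounds allow distances to be compared. Convexity guarantees that means, interpolants and other convex combinations computed in the Hilbert space still represent probability measures.

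Two questions follow. How well can a convex subset of a Hilbert space reproduce the Wasserstein distance? And why should one use Brenier maps, rather than some other convex family of transport maps? This article addresses both.

\subsection*{Existing results}
The starting point is the following estimate from \cite{DM}.

\begin{theoremst}[Delalande, M\'erigot]
If $\rho$ is supported on a convex body and lies between two positive constants there, then for all $\mu,\nu\in\Prob(\Y)$,
$$\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\LL^2(\rho,\Rsp^d)}\leq C\,\Wass_1(\mu,\nu)^{1/6}.$$
\end{theoremst}

Recent preprints raise the exponent for $\Wass_1$ to $1/4$ (\cite{Merigot}; see also \cite{WW1}). For $\Wass_2$ and $d\geq2$, the sharp exponent is $1/3$ for uniform sources \cite{OpenAI} and for log-concave sources \cite{WW2,Ruan}. These works, including their counterexamples, concern Brenier maps, and do not say whether another linearization could do better.

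If convexity of the image is not required, much more is possible. Multiscale decompositions embed $\Wass_1$ into $\ell^1$ with a logarithmic loss \cite{IT,SJ}, and the square root of the $\ell^1$ distance is Hilbertian. This gives embeddings of any exponent less than $1$ for $\Wass_1$. Li and Anantharam \cite{LA} construct simultaneous couplings of all measures, which give representations by random vectors that are $\alpha$-H\"older for any prescribed $\alpha<1/2$. Kernel mean embeddings are affine and so have convex image, but their known exponents decay with $d$. We refer to \cite{LM} for bi-H\"older estimates on the classical embeddings, and to \cite{ANN} for obstructions on the whole of $\Rsp^3$.

On the second question, the closest result we know is due to Ekeland, Galichon and Henry \cite{EGH}. They characterize maximal correlation functionals among convex risk measures, so a functional to be optimized is given from the outset. Other convex families of transport maps do exist. The Knothe--Rosenblatt maps, which are limits of optimal maps \cite{CGS}, form one, but they depend discontinuously on the target. Another is the Gauss transport, introduced by Bogachev and Kolesnikov \cite{BK} for absolutely continuous measures in connection with the Gauss curvature flow.

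\subsection*{Contributions}
We first determine the optimal exponent for $\Wass_1$, the distance in which the estimate of \cite{DM} is stated.

\begin{theoremst}[Theorems \ref{th:W1}, \ref{th:optimal}, \ref{th:W2} and \ref{th:barrier}]
Let $\Y\subset\Rsp^d$ be a convex body.
\begin{enumerate}[label=(\roman*)]
\item The supremum of the exponents of the linearizations of $\Prob(\Y)$ for $\Wass_1$ is
$$\frac{d+2}{2d+2}.$$
\item For $\Wass_2$, there is a linearization having every exponent less than $1/2$.
\item If $d\geq2$, a Lagrangian linearization has exponent at most $\frac{q}{2q+2}$ for $\Wass_q$.
\end{enumerate}
\end{theoremst}

Together with the estimates recalled above, (iii) shows that linearized optimal transport is optimal among Lagrangian linearizations, for both $\Wass_1$ and $\Wass_2$. By (i) and (ii), for $d\geq 2$ it is not optimal among all linearizations.

Our second result classifies Lagrangian linearizations under one further assumption. Brenier's uniqueness theorem holds for $\rho$ conditioned on any set of positive measure. We keep the following weak form of this fact.

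\begin{definition}[Restriction property]
A map $F:\Prob(\Y)\to\LL^2(\Omega,\Rsp^d)$ has the \emph{restriction property} if the following holds for all finitely supported $\mu,\nu$ and all events $A$ with $\PP(A)>0$: if $F(\mu)$ and $F(\nu)$ have the same law under $\PP(\cdot\,|A)$, then they agree almost surely on $A$.
\end{definition}

\begin{definition}[Graded references]\label{def:graded}
A \emph{graded reference} is a pair of random variables $\tau:\Omega\to[0,1]$ and $X:\Omega\to\Rsp^d$ such that $\PP(X\in H)=0$ for every linear hyperplane $H$, and $\PP(\tau=t,X\in H)=0$ for every $t$ and every affine hyperplane $H$. Put $X^t=X\one_{\{\tau=t\}}$. A random vector $Z$ is \emph{$(\tau,X)$-monotone} if for every $N\geq2$ and almost every $(\omega_1,\dots,\omega_N)$,
\begin{equation}\label{eq:graded}
\sum_{i=1}^N\sca{X^t(\omega_i)}{Z(\omega_i)-Z(\omega_{i+1})}\geq0,
\qquad t=\max_i\tau(\omega_i),\quad\omega_{N+1}=\omega_1.
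\end{equation}
\end{definition}

If $\tau$ is constant, \eqref{eq:graded} is cyclical monotonicity, and it means that $Z\in\partial\phi(X)$ for a convex function $\phi$. If $\tau$ has no atom, it means that $Z(\omega)$ lies farther in the direction $X(\omega)$ than the values of $Z$ at lower levels of $\tau$, which is the Gauss transport. In general, each atom of $\tau$ carries a layer of Brenier type, from which all lower layers are seen as a single point.

\begin{theoremst}[Theorem \ref{th:converse}]
Let $d\geq2$, and let $F:\Prob(\Y)\to\LL^2(\Omega,\Rsp^d)$ be continuous and such that $F(\mu)$ has law $\mu$. Then $F$ has convex image and the restriction property if and only if there is a graded reference $(\tau,X)$ for which every $F(\mu)$ is $(\tau,X)$-monotone.
\end{theoremst}

The hypotheses involve no cost, no optimization problem and no structure on $\Omega$. The source coordinates $X$ and the quadratic cost are both recovered from convexity and uniqueness.

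\begin{remark}[What is left open]
For $d\geq2$ we do not determine the optimal exponent for $\Wass_2$, which lies in $[1/2,1]$. We do not settle whether the supremum in (i) is attained, and we do not classify Lagrangian linearizations that lack the restriction property.
\end{remark}

Both of our constructions (\S\ref{sec:exponent}) represent measures by superharmonic functions, and use that the square roots of such functions form a convex cone. The bound for Lagrangian linearizations (\S\ref{sec:barrier}) comes from averaging measures with two atoms. For the classification (\S\ref{sec:converse}), we evaluate the image of $F$ at $N$ random points of $\Omega$. This produces a convex fundamental domain for the action of the symmetric group on $(\Rsp^d)^N$, and the geometry of these domains is studied in \S\ref{sec:sorting}.

\section{The optimal exponent of a linearization}\label{sec:exponent}

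Any two convex bodies of $\Rsp^d$ are bi-Lipschitz homeomorphic, and such a homeomorphism acts on measures in a bi-Lipschitz way for every $\Wass_q$. In the proofs of this section we may therefore take $\Y=[0,1]^d$.

\begin{theorem}[Linearization of $\Wass_1$]\label{th:W1}
There is a linearization $F$ of $\Prob(\Y)$ such that, for $W=\Wass_1(\mu,\nu)>0$,
$$W\leq\nr{F(\mu)-F(\nu)}\leq C_\Y\,W^{\frac{d+2}{2d+2}}\log^{3/2}(e+1/W).$$
\end{theorem}

\begin{theorem}[Optimality]\label{th:optimal}
No linearization of $\Prob(\Y)$ has exponent larger than $\frac{d+2}{2d+2}$ for $\Wass_1$.
\end{theorem}

\begin{theorem}[Linearization of $\Wass_2$]\label{th:W2}
There is a linearization $F$ of $\Prob(\Y)$ such that, for $W=\Wass_2(\mu,\nu)>0$,
$$W^2\leq\nr{F(\mu)-F(\nu)}\leq C_\Y\,W\log^{1/2}(e+1/W).$$
\end{theorem}

The first construction uses the Faber--Schauder basis. Let $\mathcal T_j$ be the Freudenthal triangulation of $[0,1]^d$ cut out by the hyperplanes $y_i\in2^{-j}\Zsp$ and $y_i-y_k\in2^{-j}\Zsp$. These triangulations are nested, and the vertex set of $\mathcal T_j$ is $V_j=2^{-j}\Zsp^d\cap[0,1]^d$. The \emph{level} $|v|$ of $v\in V=\bigcup_jV_j$ is the least $j$ with $v\in V_j$. A vertex $w$ of level $j+1$ is the midpoint of a unique edge $[w^-,w^+]$ of $\mathcal T_j$. We write $w\to v$ if $v\in\{w^-,w^+\}$.

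For $v\in V_j$, let $\lambda_v^j$ be the function that is affine on each simplex of $\mathcal T_j$, equal to $1$ at $v$ and to $0$ on $V_j\setminus\{v\}$. Put $\lambda_v=\lambda_v^{|v|}$. Comparing values at vertices gives, by induction on $j\geq|v|$,
\begin{equation}\label{eq:refine}
\lambda_v^j=\lambda_v-\frac12\sum_{w\to v,\ |w|\leq j}\lambda_w.
\end{equation}
For a finite measure $\sigma$, set $b_v(\sigma)=\int\lambda_v\dd\sigma$. In these coordinates, positivity of $\sigma$ is a superharmonicity condition.

\begin{lemma}\label{lem:moments}
The map $\sigma\mapsto(b_v(\sigma))_{v\in V}$ is a bijection from the finite nonnegative measures on $[0,1]^d$ onto the families satisfying
\begin{equation}\label{eq:super}
b_v\geq0,\qquad b_v\geq\frac12\sum_{w\to v}b_w\qquad(v\in V).
\end{equation}
The mass of $\sigma$ is $\sum_{v\in V_0}b_v(\sigma)$. For the Lebesgue measure, the second inequality is an equality.
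\end{lemma}

\begin{proof}
Integrating \eqref{eq:refine} and letting $j\to\infty$ gives $b_v(\sigma)-\frac12\sum_{w\to v}b_w(\sigma)=\sigma(\{v\})$. This proves \eqref{eq:super} and the last assertion. The formula for the mass follows from $\sum_{v\in V_0}\lambda_v=1$. The map is injective because the $\lambda_v$ span a dense subspace of the continuous functions.

Given $b$ satisfying \eqref{eq:super}, consider the nonnegative measures
$$\sigma_j=\sum_{v\in V_j}\Big(b_v-\frac12\sum_{w\to v,\ |w|\leq j}b_w\Big)\delta_v.$$
The difference $\sigma_{j+1}-\sigma_j=\sum_{|w|=j+1}b_w(\delta_w-\frac12\delta_{w^-}-\frac12\delta_{w^+})$ vanishes on functions that are affine on each simplex of $\mathcal T_j$. So the $\sigma_j$ all have the same mass, and $b_v(\sigma_j)=b_v(\sigma_{|v|})=b_v$ for $j\geq|v|$. Any weak limit point of $(\sigma_j)$ has coordinates $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:W1}]
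Let $m_v=\int\lambda_v(y)\dd y\geq2^{-d|v|}/(d+1)!$. Define $F(\mu)=(x_v)_{v\in V}$ and the Hilbert norm by
$$x_v=\begin{cases}b_v(\mu)&\text{if }|v|=0,\\ \sqrt{b_v(\mu)+m_v}&\text{if }|v|\geq1,\end{cases}
\qquad\nr{x}^2=\sum_{v\in V}(1+|v|)^24^{-|v|}x_v^2.$$
The norm of $F(\mu)$ is finite, since $\sum_{|v|=j}x_v^2\leq2$ for each $j$.

\emph{Convexity.} We have $m_v=\frac12\sum_{w\to v}m_w$, so the second inequality in \eqref{eq:super} is unchanged when $m$ is added to $b$. By Lemma \ref{lem:moments}, the image of $F$ is exactly the set of $x$ such that $\sum_{v\in V_0}x_v=1$ and
\begin{align*}
x_v&\geq0,&\Big(\frac12\sum_{w\to v}x_w^2\Big)^{1/2}&\leq\sqrt{x_v+m_v}&&\text{for }|v|=0,\\
x_v&\geq\sqrt{m_v},&\Big(\frac12\sum_{w\to v}x_w^2\Big)^{1/2}&\leq x_v&&\text{for }|v|\geq1.
\end{align*}
Each inequality bounds a convex function by a concave one. The image is therefore convex.

\emph{Comparison of $\Wass_1$ with the coordinates.} Let $x=F(\mu)$, $x'=F(\nu)$, $\Delta_v=b_v(\mu)-b_v(\nu)$, and
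$$D_j=2^{-j}\sum_{|v|=j}|\Delta_v|,\qquad E_j=2^{-j}\Big(\sum_{|v|=j}(x_v-x_v')^2\Big)^{1/2}.$$
A $1$-Lipschitz function $f$ with $f(0)=0$ is the uniform limit of its interpolants $\sum_{|v|\leq j}c_v\lambda_v$. Here $c_v=f(v)$ on $V_0$ and $c_v=f(v)-\frac12f(v^-)-\frac12f(v^+)$ elsewhere, so $|c_v|\leq\sqrt d\,2^{-|v|}$. Conversely, the function $2^{-j}\sum_{|v|=j}\pm\lambda_v$ is bounded by $2^{-j}$ and has partial derivatives bounded by $2$, whatever the signs. Kantorovich--Rubinstein duality gives, as for the wavelet estimates of \cite{SJ},
\begin{equation}\label{eq:Dj}
W\lesssim\sum_jD_j,\qquad D_j\lesssim\min(W,2^{-j}),
\end{equation}
where $\lesssim$ hides constants depending only on $d$.

\emph{Lower bound.} For $|v|\geq1$ we have $\Delta_v=(x_v-x_v')(x_v+x_v')$. The Cauchy--Schwarz inequality gives $D_j\leq\sqrt8E_j$ for $j\geq1$, and $D_0\leq2^{d/2}E_0$. Hence
$$W\lesssim\sum_jE_j\lesssim\Big(\sum_j(1+j)^2E_j^2\Big)^{1/2}=\nr{x-x'}.$$

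\emph{Upper bound.} Put $\theta=1/(d+1)$. For $|v|\geq1$,
$$(x_v-x_v')^2\leq\min\big(|\Delta_v|,\Delta_v^2/m_v\big)\leq|\Delta_v|^{1+\theta}m_v^{-\theta}.$$
Since $2-d\theta=1+\theta$, it follows that
$$E_j^2\lesssim\sum_{|v|=j}\big(2^{-j}|\Delta_v|\big)^{1+\theta}\leq D_j^{1+\theta}.$$
The bound $E_0^2\lesssim D_0^{1+\theta}$ also holds, because $E_0\leq D_0\leq2$. By \eqref{eq:Dj},
$$\nr{x-x'}^2\lesssim\sum_j(1+j)^2\min(W,2^{-j})^{1+\theta}\lesssim W^{1+\theta}\log^3(e+1/W).$$
Multiplying $F$ by a constant concludes the proof.
\end{proof}

\begin{remark}[Role of the Lebesgue measure]
Without the terms $m_v$, the image would still be convex, but the exponent would only approach $1/2$. These terms make $x_v$ behave linearly where the density of $\mu$ at scale $2^{-|v|}$ is below $1$, and like a square root where it is above $1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
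Let $F,\alpha,\beta$ be as in Definition \ref{def:lin}. Cut the segment $[F(\mu),F(\nu)]$, which lies in the image of $F$, into $n$ equal parts. The triangle inequality gives $\Wass_1(\mu,\nu)=O(n^{1-1/\beta})$. Thus $\beta\geq1$.

Now divide $[0,1]^d$ into $n^d$ equal cubes with centres $y_k$. For $\eps\in\{\pm1\}^{n^d}$, let $\mu_\eps$ be the uniform measure on the points $y_k+\eps_ke_1/(4n)$. Then $\Wass_1(\mu_\eps,\mu_{-\eps})\geq1/(2n)$. If $\eps^k$ is obtained from $\eps$ by changing the $k$-th sign, then $\Wass_1(\mu_\eps,\mu_{\eps^k})\leq n^{-d-1}$. Enflo's inequality \cite{Enflo} states that, for every Hilbert-valued function $f$ and uniformly distributed $\eps$,
$$\Esp\nr{f(\eps)-f(-\eps)}^2\leq\sum_k\Esp\nr{f(\eps)-f(\eps^k)}^2.$$
For $f(\eps)=F(\mu_\eps)$ it gives $n^{-2\beta}=O(n^{d-2\alpha(d+1)})$. Therefore $2\alpha(d+1)\leq d+2\beta\leq(d+2)\beta$.
\end{proof}

For $\Wass_2$ we use superharmonic functions of a differential operator. The lower bound below is a periodic version of the comparison between $\Wass_2^2$ and Zolotarev's distance \cite{Rio,BB}. We prove it by the standard insertion of a $C^{1,1}$ function between a semiconvex and a semiconcave one; see \cite{Bernard}.

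\begin{proof}[Proof of Theorem \ref{th:W2}]
Let $\Tsp=\Rsp^d/2\Zsp^d$, with heat semigroup $P_t=e^{t\Delta}$. Averaging over the coordinate reflections identifies $\Prob([0,1]^d)$ with the reflection-invariant probability measures on $\Tsp$. This preserves $\Wass_2$, since couplings can be symmetrized and the folding map $\Tsp\to[0,1]^d$ is $1$-Lipschitz. With this identification, set
$$U_\mu=(1-\Delta)^{-1}\mu=\int_0^\infty e^{-t}P_t\mu\,\dd t,\qquad F(\mu)=\frac{\sqrt{U_\mu}}{\int_\Tsp\sqrt{U_\mu}}\in\LL^2(\Tsp).$$

\emph{Convexity.} Let $\mathcal K$ be the set of nonnegative reflection-invariant $u\in\LL^2(\Tsp)$ such that $(P_tu^2)^{1/2}\leq e^{t/2}u$ for all $t>0$. By Minkowski's inequality, $\mathcal K$ is a convex cone. It contains every $\sqrt{U_\mu}$. Conversely, if $u\in\mathcal K$, then $(1-\Delta)u^2=\lim_{t\to0}(u^2-e^{-t}P_tu^2)/t$ is a nonnegative distribution, so $u^2$ is a multiple of some $U_\mu$. The image of $F$ is thus the convex set $\{u\in\mathcal K:\int u=1\}$.

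We have $\int U_\mu=1$ and $U_\mu\geq c_d>0$. Hence $\nr{F(\mu)-F(\nu)}$ is comparable to the Hellinger distance $\mathsf h=\lVert\sqrt{U_\mu}-\sqrt{U_\nu}\rVert_{\LL^2}$.

\emph{Upper bound.} The squared Hellinger distance is jointly convex and decreases under push-forward. Between the Gaussian measures with covariance $2tI$ centred at $x$ and $y$, it equals $2(1-e^{-\nr{x-y}^2/16t})$. Integrating along an optimal coupling gives
$$\mathsf h^2\leq\int_0^\infty e^{-t}\min\Big(2,\frac{W^2}{8t}\Big)\dd t\lesssim W^2\log(e+1/W).$$

\emph{Lower bound.} Let $\gamma$ be an optimal coupling, lifted to pairs $(x,y)\in\Rsp^d\times\Rsp^d$ that realize the distance in $\Tsp$. By Kantorovich duality there are continuous periodic functions with $f(x)-g(y)\leq\frac12\nr{x-y}^2$ everywhere and with equality $\gamma$-almost everywhere. Put
$$A(z)=\nr z^2+\inf_y\big(g(y)+\nr{z-y}^2\big),\qquad h(z)=A^{**}(z)-\nr z^2,$$
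where $A^{**}$ is the convex envelope. The function $h$ is periodic. We have $A(z+v)+A(z-v)\leq2A(z)+4\nr v^2$. The same inequality holds for $A^{**}$, because $\frac12A^{**}(\cdot+v)+\frac12A^{**}(\cdot-v)-2\nr v^2$ is a convex minorant of $A$. Hence $-2I\leq D^2h\leq2I$.

For all $x,y,z$ we have
$$f(x)-\nr{z-x}^2\leq h(z)\leq g(y)+\nr{z-y}^2,$$
since $z\mapsto f(x)-\nr{z-x}^2+\nr z^2$ is an affine minorant of $A$. For $\gamma$-almost every $(x,y)$ the two bounds agree at $z=(x+y)/2$, so that $\nabla h(z)=x-y$. Taylor's formula at $z$ then gives $h(x)-h(y)\geq\frac12\nr{x-y}^2$. After subtracting a constant from $h$, we have $\nr{(1-\Delta)h}_\infty\lesssim1$. Therefore
$$\frac12W^2\leq\int h\,\dd(\mu-\nu)=\int(U_\mu-U_\nu)(1-\Delta)h\lesssim\nr{U_\mu-U_\nu}_{\LL^1}\leq2\mathsf h.$$
It remains to multiply $F$ by a constant.
\end{proof}

\section{The exponent of Lagrangian linearizations}\label{sec:barrier}

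From now on $d\geq2$. After a translation and a dilation, we assume that $\Y\supset[-1,1]^d$.

\begin{theorem}[Limit on Lagrangian stability]\label{th:barrier}
Let $F$ be a Lagrangian linearization of $\Prob(\Y)$. If $\nr{F(\mu)-F(\nu)}\leq C\,\Wass_q(\mu,\nu)^\alpha$ for all $\mu,\nu$, then $\alpha\leq\frac q{2q+2}$.
\end{theorem}

The first step in the proof of Theorem \ref{th:optimal} gives $\beta\geq1$ for every $\Wass_q$, so the exponent $\alpha/\beta$ obeys the same bound. The measures used below have light atoms between two heavy ones, in the spirit of the three-atom example for Brenier maps in \cite{OpenAI}. Here the geometry of the level sets of $F(\mu)$ is unknown, and the examples have to be produced by averaging.

\begin{proof}
We may assume $\alpha>0$. For $\xi\in[-1,1]^d\setminus\{0\}$, write $F(\frac12\delta_\xi+\frac12\delta_{-\xi})=s_\xi\xi$, where $s_\xi$ is a random sign with mean zero. Since $s_{-\xi}=-s_\xi$, two adjacent corners of the square $[-1,1]^2\times\{0\}$ carry different random signs. After a rotation of the square, these corners are $\xi_{-1}$ and $\xi_1$, where $\xi_t=e_1+te_2$. For $t,u\in[-1,1]$, put
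$$s_t=s_{\xi_t},\qquad Z_t=s_t\xi_t,\qquad\delta(t,u)=\PP(s_t\neq s_u).$$
Then $\delta$ is a pseudo-distance, $\delta(-1,1)>0$, and $\delta(t,u)\lesssim|t-u|^{2\alpha}$. In this proof, implicit constants may depend on $F$.

\emph{Choice of a scale.} For small $p>0$, let $a(p)=\min\{|t-u|:\delta(t,u)\geq p\}$. We have
$$p^{1/(2\alpha)}\lesssim a(p)\lesssim p.$$
The upper bound follows by cutting $[-1,1]$ into $\lfloor\delta(-1,1)/p\rfloor$ equal intervals. By the lower bound, $a(p/2)/a(2p)$ cannot tend to $0$ with $p$. So there are $K$ and arbitrarily small $p$ with $a(2p)\leq Ka(p/2)$. Fix such a $p$ and put $h=a(p/2)/8$.

\emph{Three intervals.} Choose $J=[c-r,c+r]\subset[-1,1]$ with $2r=a(2p)$ and $\delta(c-r,c+r)\geq2p$. Let $c_1,c_2,c_3$ be $c-h,c,c+h$. The points $c_i\pm(r-h)$ lie in $J$, within $2h<a(p/2)$ of its endpoints, so their $\delta$-distance is at least $p$. By continuity there is an interval $[t_i,u_i]\subset J$ centred at $c_i$ with $\delta(t_i,u_i)=p$. Its length is at least $a(p)\geq8h$.

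\emph{Two averages with close laws.} Let $i\neq j$, $A=u_i-t_j$ and $B=u_j-t_i$. Both numbers lie in $[6h,8Kh]$, and $|A-B|=2|c_i-c_j|\geq2h$. For $w=A/(A+B)$, the numbers $w$, $1-w$ and $|1-2w|$ are therefore at least $1/(8K)$, and
$$wt_i+(1-w)u_i=wu_j+(1-w)t_j=:\bar t.$$
By convexity, the image of $F$ contains
$$Z=wZ_{t_i}+(1-w)Z_{u_i}\qquad\text{and}\qquad Z'=wZ_{u_j}+(1-w)Z_{t_j}.$$
The signs have mean zero, so both laws give mass $(1-p)/2$ to each of $\pm\xi_{\bar t}$. Their other atoms have mass $p/2$ and are $\pm(w\xi_{t_i}-(1-w)\xi_{u_i})$ and $\pm(w\xi_{u_j}-(1-w)\xi_{t_j})$ respectively. Corresponding atoms are within $a(2p)\lesssim p$ of each other. The $\Wass_q$ distance between the two laws is thus $O(p^{1+1/q})$.

The first coordinates of $Z$ and $Z'$ take the four values $\pm1,\pm(1-2w)$, which are $1/(4K)$-separated and determine the two signs involved. Hence
$$\delta(t_i,u_j)\lesssim\nr{Z-Z'}^2\lesssim p^{2\alpha(1+1/q)}\qquad(i\neq j).$$
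By the triangle inequality,
$$p=\delta(t_1,u_1)\leq\delta(t_1,u_2)+\delta(t_3,u_2)+\delta(t_3,u_1)\lesssim p^{2\alpha(1+1/q)}.$$
Since $p$ can be arbitrarily small, $2\alpha(1+1/q)\leq1$.
\end{proof}

\section{A converse to Brenier's theorem}\label{sec:converse}

\begin{theorem}[Classification]\label{th:converse}
Let $d\geq2$, and let $F:\Prob(\Y)\to\LL^2(\Omega,\Rsp^d)$ be continuous and such that $F(\mu)$ has law $\mu$ for every $\mu$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The image of $F$ is convex and $F$ has the restriction property.
\item There is a graded reference $(\tau,X)$ such that $F(\mu)$ is $(\tau,X)$-monotone for every $\mu$.
\end{enumerate}
In this case, for finitely supported $\mu$, $F(\mu)$ is the only $(\tau,X)$-monotone random vector with law $\mu$. In particular, $(\tau,X)$ determines $F$.
\end{theorem}

A regularity condition singles out Brenier maps. For a unit vector $\xi$, define the \emph{rank} $R_\xi:\Omega\to[0,1]$ by requiring that $F$ send the uniform measure on the segment $[0,\xi]$ to $R_\xi\xi$.

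\begin{corollary}[Characterization of Brenier maps]\label{cor:Brenier}
Let $F$ be a Lagrangian linearization with the restriction property. If the process $(R_\xi)$ has a modification that is continuous in $\xi$, then there are a random vector $X$, whose law charges no hyperplane, and convex functions $\phi_\mu$ such that $F(\mu)\in\partial\phi_\mu(X)$ almost surely for every $\mu$.
\end{corollary}

Without such a condition the grading cannot be omitted, because the Gauss transport of \cite{BK} extends continuously to all targets.

\begin{proposition}[Gauss transport]\label{prop:Gauss}
Let $\Omega=[0,1]\times S^{d-1}$ carry the uniform probability, and let $\tau(t,\theta)=t$ and $X(t,\theta)=\theta$. There is a continuous map $F:\Prob(\Y)\to\LL^2(\Omega,\Rsp^d)$ such that each $F(\mu)$ is $(\tau,X)$-monotone and has law $\mu$.
\end{proposition}

The corollary and the proposition are proved at the end of this section. The proof of the theorem rests on the following finite-dimensional notion.

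\begin{definition}[Sorting systems]
A \emph{sorting system} on a finite set $I$ is a family of closed convex cones $D_S\subset(\Rsp^d)^S$, indexed by the subsets $S\subset I$ with $|S|\geq2$, such that:
\begin{enumerate}[label=(S\arabic*)]
\item $D_S$ contains the constant families;
\item the images of $D_S$ under the permutations of $S$ cover $(\Rsp^d)^S$;
\item distinct permutations give images with disjoint interiors;
\item for $S'\subset S$, restriction maps $D_S$ into $D_{S'}$.
\end{enumerate}
\end{definition}

We record some immediate consequences. By (S1), $D_{\{i,j\}}=\{z:z_i-z_j\in K\}$ for a closed convex cone $K$. The cones $K$ and $-K$ cover $\Rsp^d$ and have disjoint interiors, so $K$ is a half-space. This defines unit vectors $n_{ij}=-n_{ji}$, the \emph{directions} of the system, with
\begin{equation}\label{eq:pair}
\sca{n_{ij}}{z_i-z_j}\geq0\qquad(z\in D_S,\ i,j\in S,\ i\neq j).
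\end{equation}
A \emph{realization} of $S$ is a nonconstant family $(x_i)_{i\in S}$ of points of $\Rsp^d$ such that each $x_i-x_j$ is a nonnegative multiple of $n_{ij}$.

Every triple has a realization. Indeed, applying (S2) and \eqref{eq:pair} to $(\xi,2\xi,3\xi)$ shows that no $\xi$ has a positive scalar product with all of $n_{ij},n_{jk},n_{ki}$. So these three vectors satisfy a nontrivial linear relation with nonnegative coefficients, and this relation is a realization.

We call the system \emph{generic} if disjoint pairs never have parallel directions, and the three directions of a triple are never all parallel. The linear relation within a triple is then unique up to a factor. So the realization of a triple is unique up to translation and dilation, and there are two possibilities:
\begin{itemize}
\item it is a nondegenerate triangle, and no two directions of the triple are parallel;
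\item exactly two of its points coincide, say $x_j=x_k$, and then $n_{ij}=n_{ik}$.
\end{itemize}
In the second case we write $i|jk$. In particular, $n_{ij}$ and $n_{ik}$ are equal as soon as they are parallel. The next two propositions are proved in \S\ref{sec:sorting}.

\begin{proposition}[Sorting is optimal assignment]\label{prop:assignment}
Suppose that a sorting system on $I$ has a realization $(x_i)_{i\in I}$ by distinct points, no three of which are collinear. Then $D_I$ is the set of $z$ such that $\sum_i\sca{x_i}{z_i-z_{g(i)}}\geq0$ for every permutation $g$ of $I$.
\end{proposition}

\begin{proposition}[Four points]\label{prop:four}
Every generic sorting system on four points has a realization.
\end{proposition}

We now assume (i) in Theorem \ref{th:converse} and prove three lemmas. Let $\Cone$ be the set of positive multiples of the $F(\mu)$ with $\mu$ finitely supported. Since these $F(\mu)$ form a convex set containing the constants near $0$, the set $\Cone$ is a convex cone containing all constants. Any two of its elements can be scaled by a common factor into the image of $F$, so the restriction property holds in $\Cone$. Each finitely supported law on $\Rsp^d$ is the law of exactly one element of $\Cone$, and this element depends continuously on the law as long as the supports stay bounded. Note also that $\Omega$ is atomless, since it carries a random vector with a density.

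Fix representatives of the countably many elements of $\Cone$ whose laws have rational atoms and weights. For $\omega\in\Omega^N$, let $D(\omega)$ be the closed convex cone generated by their values $Z(\omega)=(Z(\omega_1),\dots,Z(\omega_N))$. By continuity, for any fixed $Z$ in $\Cone$ or in the image of $F$,
\begin{equation}\label{eq:inD}
Z(\omega)\in D(\omega)\quad\text{for almost every }\omega\in\Omega^N.
\end{equation}

\begin{lemma}\label{lem:sample}
For almost every $\omega\in\Omega^N$, the cones $D((\omega_i)_{i\in S})$ form a sorting system.
\end{lemma}

\begin{proof}
Properties (S1) and (S4) are clear. It suffices to prove (S2) and (S3) for $D(\omega)$.

If (S3) fails, the interior of $D(\omega)$ contains a point $z$ with distinct entries and a nontrivial rearrangement $z'$ of $z$. Then $z=Z(\omega)$ and $z'=Z'(\omega)$, where $Z,Z'\in\Cone$ are nonnegative combinations of finitely many generators. Let $A_i$ be the set on which these generators take the same values as at $\omega_i$. There are countably many such sets, so outside a null set of $\omega$ each $A_i$ has positive measure. The $A_i$ are disjoint. Choose subsets of them with a common positive measure. On the union of these subsets, $Z$ and $Z'$ have the same law but differ, which is a contradiction.

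For (S2), fix distinct $y_1,\dots,y_N\in\Rsp^d$. Let $G$ be the set of $\omega$ such that $D(\omega)$ contains a rearrangement of $y$, and let $A_1,\dots,A_N$ be events of positive measure. For a probability vector $m$, let $Z_m\in\Cone$ have law $\sum_jm_j\delta_{y_j}$. The map
$$m\longmapsto\Big(\frac1N\sum_i\PP(Z_m=y_j\,|A_i)\Big)_{1\leq j\leq N}$$
is continuous and sends each face of the simplex into itself, so it is onto. For some $m$, the matrix $\PP(Z_m=y_j\,|A_i)$ is therefore doubly stochastic. By Birkhoff's theorem, there is a permutation along which all its entries are at least $1/N!$. With \eqref{eq:inD}, this gives
$$\PP^{\otimes N}(G\cap R)\geq(N!)^{-N}\,\PP^{\otimes N}(R)$$
for $R=A_1\times\dots\times A_N$. By the monotone class theorem this holds for every measurable $R$. Taking the complement of $G$ for $R$ shows that $G$ has full measure. We conclude by letting $y$ range over a countable dense set, since $D(\omega)$ is closed.
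\end{proof}

We obtain a measurable field of directions $n(\omega,\omega')$. Below, $\omega_1,\omega_2,\dots$ are independent with law $\PP$, and $n_{ij}=n(\omega_i,\omega_j)$.

\begin{lemma}\label{lem:generic}
For each $\xi\neq0$, we have $\sca\xi{n_{12}}\neq0$ almost surely. The sorting systems of Lemma \ref{lem:sample} are almost surely generic.
\end{lemma}

\begin{proof}
Fix an integer $M$. For $\zeta\neq0$, let $U_\zeta\zeta\in\Cone$ be uniformly distributed on $\{\zeta,2\zeta,\dots,M\zeta\}$. Given $\eta\in\Rsp^d$, let $B$ be the event that $\sca\xi{n_{12}}=0$ and $\sca\eta{n_{12}}>0$. By \eqref{eq:pair} and \eqref{eq:inD}, for each small $\eps$,
$$\eps\big(U_{\xi+\eps\eta}(\omega_1)-U_{\xi+\eps\eta}(\omega_2)\big)\geq0\quad\text{almost surely on }B.$$
Let $\eps\to0$ from both sides. By continuity, $U_\xi(\omega_1)=U_\xi(\omega_2)$ almost surely on $B$, so $B$ has probability at most $1/M$. Letting $M\to\infty$ and taking $\eta=\pm e_k$ proves the first assertion.

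As $d\geq2$, the vector $n_{12}$ lies on any given line through the origin with probability zero. By independence, $n_{12}$ and $n_{34}$ are almost surely not parallel. Next, given $\omega_1$, the lines $\Rsp n_{12}$ and $\Rsp n_{13}$ are independent and identically distributed. Almost surely they can only coincide at one of the countably many atoms of their law, and $n_{23}$ lies on none of these lines.
\end{proof}

\begin{lemma}\label{lem:reference}
There is a graded reference $(\tau,X)$ such that, almost surely, $\tau(\omega)=\PP(\tau<\tau(\omega))$ and
\begin{equation}\label{eq:direction}
X^t(\omega_1)-X^t(\omega_2)\in(0,\infty)\,n_{12},\qquad t=\max(\tau(\omega_1),\tau(\omega_2)).
\end{equation}
\end{lemma}

\begin{proof}
All statements below hold up to null sets. We first show that
\begin{equation}\label{eq:far}
1|23\ \text{ and }\ n_{14}\neq n_{12}\quad\Longrightarrow\quad4|23.
\end{equation}
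Let $x$ be a realization of the four points, given by Proposition \ref{prop:four}. Its restriction to a triple is either constant or a realization of that triple, so $x_2=x_3$. If also $x_4=x_2$, then $x_1\neq x_2$ and $n_{14}=n_{12}$. Hence $x_4\neq x_2$, and $n_{42}=n_{43}$.

\emph{The grading.} Write $\omega'\prec\omega$ if $n(\omega,\omega')$ is an atom of the law of $n(\omega,\cdot)$. This relation is measurable. Put
$$A(\omega)=\{\omega':\omega'\prec\omega\},\qquad\tau(\omega)=\PP(A(\omega)).$$
The law of $n(\omega,\cdot)$ has at most one atom. Otherwise, with positive probability we would have $1|23$, $1|45$ and $n_{12}\neq n_{14}$. Two applications of \eqref{eq:far} would give $n_{24}=n_{34}=n_{35}$, against genericity. We denote the atom by $\theta(\omega)$ when $\tau(\omega)>0$. Thus $1|23$ holds exactly when $\omega_2,\omega_3\in A(\omega_1)$, and \eqref{eq:far} becomes
\begin{equation}\label{eq:nested}
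\omega'\not\prec\omega\quad\Longrightarrow\quad A(\omega)\subset A(\omega').
\end{equation}
The relations $\omega_1\prec\omega_2$ and $\omega_2\prec\omega_1$ cannot both hold. Indeed, they would give $n_{13}=-n_{24}$ for $\omega_3\in A(\omega_1)$ and $\omega_4\in A(\omega_2)$, again against genericity. We claim that
\begin{equation}\label{eq:order}
\omega'\prec\omega\quad\Longleftrightarrow\quad\tau(\omega')<\tau(\omega).
\end{equation}
If $\tau(\omega')<\tau(\omega)$, then \eqref{eq:nested} gives $\omega'\prec\omega$, and hence $\omega\not\prec\omega'$. It remains to consider pairs in a level set $L=\{\tau=t\}$ of positive measure. For such a pair, $A(\omega)$ and $A(\omega')$ are nested and have the same measure. So $A(\omega)$ equals a fixed set $A_L$ for $\omega\in L$. Two points of $A_L\cap L$ would each precede the other, so this set is null. This proves \eqref{eq:order}, and with it the identity $\tau(\omega)=\PP(\tau<\tau(\omega))$. In particular, $1|23$ holds exactly when $\tau(\omega_1)>\max(\tau(\omega_2),\tau(\omega_3))$.

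\emph{The coordinates.} Outside the level sets of $\tau$ of positive measure, we have $\tau>0$ and we put $X=\theta$. Then \eqref{eq:direction} holds whenever $t$ is not an atom of $\tau$.

Let $L=\{\tau=t\}$ have positive measure. By Fubini's theorem, choose $a,b\in L$ so that the preceding almost sure statements hold for $(a,b,\omega,\omega')$, for almost every $(\omega,\omega')$. Put $x_a=n(a,b)$ and $x_b=0$. If $\tau(\omega)\leq t$, the triple $(a,b,\omega)$ is a nondegenerate triangle. It has a unique realization of the form $(x_a,x_b,x(\omega))$, and $x(\omega)$ is measurable in $\omega$.

For two such points $\omega,\omega'$, a realization of $(a,b,\omega,\omega')$ separates $a$ from $b$, since otherwise it would be constant on both triples containing $a,b$. After normalization it is therefore $(x_a,x_b,x(\omega),x(\omega'))$. So $x(\omega)-x(\omega')$ is a nonnegative multiple of $n(\omega,\omega')$. Looking at the triple $(a,\omega,\omega')$, this multiple vanishes exactly when $\tau(\omega)<t$ and $\tau(\omega')<t$. In particular $x$ is constant on $\{\tau<t\}$. We translate $x$ so that this constant is $0$, and put $X=x$ on $L$. This proves \eqref{eq:direction}.

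Finally, if one of the hyperplane conditions in Definition \ref{def:graded} failed, \eqref{eq:direction} would place $n_{12}$ in a fixed linear hyperplane with positive probability. This is excluded by Lemma \ref{lem:generic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Assume (i), and take $(\tau,X)$ from Lemma \ref{lem:reference}. Fix $\mu$, and put $t=\max_i\tau(\omega_i)$, $x_i=X^t(\omega_i)$ and $z_i=F(\mu)(\omega_i)$. Almost surely $z\in D(\omega)$. Suppose first that at most one $\omega_i$ lies below level $t$. By \eqref{eq:direction}, $x$ is a realization by distinct points, and by genericity no three of them are collinear. Proposition \ref{prop:assignment} gives \eqref{eq:graded}.

If several points lie below level $t$, split the sum in \eqref{eq:graded} into maximal cyclic runs $i,\dots,j$ of indices at level $t$. Since $x_{j+1}=0$, the contribution of such a run is the cyclic sum for $(\omega_i,\dots,\omega_j,\omega_{j+1})$. It is nonnegative by the first case. This proves (ii).

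Now assume (ii). We claim that if two $(\tau,X)$-monotone vectors $Z,Z'$ take finitely many values and have the same law on an event $A$, then they agree on $A$. The numbers $\PP(A\cap\{Z=y,Z'=y'\})$, for $y\neq y'$, form a circulation. If it is nonzero, it contains a cycle $y_1,\dots,y_k$, so that the sets $A_i=A\cap\{Z=y_i,Z'=y_{i+1}\}$ all have positive measure. Apply \eqref{eq:graded} to $Z$, and in the reverse order to $Z'$. Almost everywhere on $A_1\times\dots\times A_k$ we get
$$\sum_i\sca{X^t(\omega_i)}{y_i-y_{i+1}}=0.$$
For each atom $t$ of $\tau$, this confines some $X(\omega_i)$ with $\tau(\omega_i)=t$ to an affine hyperplane determined by the other points. If $t$ is not an atom, then almost surely only one $\omega_i$ has level $t$, and $X(\omega_i)$ lies in a fixed linear hyperplane. All these events are null, which proves the claim.

The claim gives the restriction property and the last assertions of the theorem. Since \eqref{eq:graded} is preserved by convex combinations, the case $A=\Omega$ also shows that the images of the finitely supported measures form a convex set. The image of $F$ is the closure of this set.
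\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Brenier}]
Take $(\tau,X)$ from Lemma \ref{lem:reference}. The rank $R_\xi$ is uniform on $[0,1]$. By \eqref{eq:pair}, \eqref{eq:inD} and Lemma \ref{lem:generic}, we have $R_\xi(\omega_1)>R_\xi(\omega_2)$ exactly when $\sca\xi{n_{12}}>0$. So for each $\xi$, almost surely,
\begin{align*}
R_\xi(\omega)={}&\tau(\omega)\one_{\{\sca\xi{X(\omega)}>0\}}+\PP\big(\tau=\tau(\omega),\ \sca\xi{X(\omega)-X}>0\big)\\
&+\PP\big(\tau>\tau(\omega),\ \sca\xi X<0\big).
\end{align*}
The last two terms are continuous in $\xi$, by Definition \ref{def:graded}. A continuous modification agrees almost surely with this expression on a countable dense set of $\xi$, which forces $\tau=0$. By \eqref{eq:graded}, the support of the law of $(X,F(\mu))$ is then cyclically monotone. Rockafellar's theorem \cite{Rockafellar} provides $\phi_\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Gauss}]
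Call a probability measure $\gamma$ on $\Omega\times\Y$ \emph{ordered} if $\sca\theta{y-y'}\geq0$ whenever $(t,\theta,y)$ and $(t',\theta',y')$ lie in $\spt\gamma$ and $t>t'$. This property passes to weak limits. Two uniform measures on $N$ points, with distinct values of $t$, have an ordered coupling: in decreasing order of $t$, each $(t,\theta)$ takes a remaining $y$ that maximizes $\sca\theta y$. By approximation, $\PP$ and any $\mu$ have an ordered coupling $\gamma$.

Let $K_t$ be the convex hull of $\{y:(s,\theta,y)\in\spt\gamma,\ s\leq t\}$. These compact sets increase with $t$, are right-continuous, and are continuous outside a countable set. If $t$ is a point of continuity and $(t,\theta,y)\in\spt\gamma$, then $y$ maximizes $\sca\theta\cdot$ on $K_t$. For almost every $\theta$ the maximizer is unique. So $\gamma$ is induced by a map $Z$, which is $(\tau,X)$-monotone.

Let $Z'$ and $K_t'$ come from another ordered coupling of $\PP$ and $\mu$. On $K_1=K_1'$, put $u(y)=\min\{t:y\in K_t\}$, define $u'$ likewise, and let $E=\{u\leq u'\}$. For almost every $(t,\theta)$ with $Z'\in E$, we have $Z'\in K_t$. If moreover $Z\neq Z'$, then $\sca\theta Z>\sca\theta{Z'}$. Hence $Z\notin K_t'$, and
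$$u'(Z)>t\geq\max(u(Z),u'(Z')).$$
So $f=(1+u')\one_E$ satisfies $f(Z)\geq f(Z')$, with strict inequality on $\{Z'\in E,Z\neq Z'\}$. As $Z$ and $Z'$ have the same law, $Z=Z'$ on $\{Z'\in E\}$, and this event coincides with $\{Z\in E\}$. On its complement $u'(Z)\leq u(Z)$, so $Z=Z'$ there by symmetry.

The ordered coupling is thus unique, and we put $F(\mu)=Z$. If $\mu_n\to\mu$, the ordered couplings converge weakly, by compactness and uniqueness. Their first marginal is fixed and the limit is induced by a map, so $F(\mu_n)\to F(\mu)$ in $\LL^2$.
\end{proof}

\section{Convex fundamental domains of the symmetric group}\label{sec:sorting}

It remains to prove Propositions \ref{prop:assignment} and \ref{prop:four}, which involve no measure theory. Systems of pairwise directions subject to conditions on triples and quadruples also describe a compactification of configuration space \cite{Sinha}. Here the condition on quadruples has to be deduced from convexity.

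\begin{proof}[Proof of Proposition \ref{prop:assignment}]
We use induction on $N=|I|$. The case $N=2$ is the definition of $n_{12}$, so let $N\geq3$. For a permutation $g$, put
$$z^g=(z_{g(i)})_{i\in I},\qquad\ell_g(z)=\sum_i\sca{x_i}{z_i-z_{g(i)}}.$$
The form $\ell_g$ is the sum of the forms of the cycles of $g$, and the coefficient of $z_j$ in it is $x_j-x_{g^{-1}(j)}$. Let $P$ be the polyhedral cone on which all $\ell_g$ are nonnegative. Its interior is $\{\ell_g>0\text{ for all }g\neq\id\}$, and it contains $x$. The permuted copies of $P$ cover the space. By (S3), it therefore suffices to show that $P\subset D_I$.

Call a cycle \emph{short} if its length is less than $N$. By (S4) and induction, $\ell_k\geq0$ on $D_I$ unless $k$ is an $N$-cycle. Since $\ell_k(z^g)=\ell_{gk}(z)-\ell_g(z)$, we obtain
\begin{equation}\label{eq:star}
z^g\in D_I\ \text{ and }\ g^{-1}h\text{ is not an $N$-cycle}\quad\Longrightarrow\quad\ell_h(z)\geq\ell_g(z).
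\end{equation}
This applies whenever $h$ agrees with $g$ at some index.

\emph{An exchange identity.} Let $g$ be an $N$-cycle and let $c\neq g$ be a nontrivial cycle. There is an $i$ with $c(i)\notin\{i,g(i)\}$. Let $h_1$ be the cycle that goes from $i$ to $c(i)$ and then follows $g$ back to $i$. It fixes $g(i)$, and it agrees with $g$ at $c(i)$. Add the permutation matrices of $\id$, $g$ and $c$, and subtract that of $h_1$. The result has nonnegative integer entries and all its row and column sums equal $2$. It is therefore the sum of the matrices of two permutations $h_2,h_3$, and we may assume $h_2(i)=g(i)$. Thus
\begin{equation}\label{eq:exchange}
\ell_g+\ell_c=\ell_{h_1}+\ell_{h_2}+\ell_{h_3}.
\end{equation}

\emph{Facets given by short cycles lie in $D_I$.} Let $z$ lie in the relative interior of a facet $P\cap\{\ell_c=0\}$, where $c$ is short. By (S2), there are a permutation $g$ and a sequence of interior points $w$ of $P$ that tend to $z$ and satisfy $w^g\in D_I$. Then $z^g\in D_I$, and it suffices to show that $g=\id$.

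Otherwise $\ell_g(w)>0=\ell_\id(w)$, so $g$ is an $N$-cycle by \eqref{eq:star}. Now \eqref{eq:star} and \eqref{eq:exchange} give $\ell_g(z)\geq2\ell_g(z)$, so $\ell_g(z)=0$. As $z$ is in the relative interior of a facet, $\ell_g$ is a multiple of $\ell_c$. This is impossible, since $\ell_g$ depends on every $z_j$ and $\ell_c$ does not.

\emph{Every face of codimension two lies in such a facet.} If not, the two facets containing this face are given by distinct $N$-cycles $g$ and $c$. By \eqref{eq:exchange}, $\ell_{h_1}$ vanishes on the face. Hence $\ell_{h_1}=\lambda\ell_g+\lambda'\ell_c$, with $\lambda,\lambda'\geq0$ not both zero. At a fixed point $j$ of $h_1$ this reads
$$\lambda(x_j-x_{g^{-1}(j)})+\lambda'(x_j-x_{c^{-1}(j)})=0,$$
which contradicts the general position of the $x_i$.

Finally, the forms of the three transpositions of a triple are linearly independent. So the quotient of $P$ by its lineality space has dimension at least $3$, and each of its extreme rays lies in a face of codimension two. Thus $P$ is the convex hull of its faces of codimension two, and $P\subset D_I$.
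\end{proof}

We will use the following consequence. If $x$ realizes a triple $S$ in a generic system, then
\begin{equation}\label{eq:triple}
\sum_{i\in S}\sca{x_i}{z_i}\geq\sum_{i\in S}\sca{x_i}{z_{g(i)}}\qquad\text{for all }z\in D_S\text{ and all }g.
\end{equation}
For a nondegenerate triangle this is the proposition. When two points coincide it follows directly from \eqref{eq:pair}.

\begin{proof}[Proof of Proposition \ref{prop:four}]
Let $I=\{1,2,3,4\}$ and $D=D_I$. It is enough to find a nonconstant $x$ with $x_i-x_j=\lambda_{ij}n_{ij}$ for real numbers $\lambda_{ij}$. Indeed, within a triple the nonzero $\lambda_{ij}$ have the same sign, because the linear relation between its directions is unique. The pairs with $x_i\neq x_j$ form a connected graph, so $x$ or $-x$ is a realization.

Two cases are immediate. If the three directions $n_{ij}$ at some index $i$ are equal, take this vector for $x_i$ and $0$ for the other points. If $i|kl$ and $j|kl$, realize $\{i,j,k\}$ and put $x_l=x_k$. We exclude both cases from now on.

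\emph{Reduction to coplanar directions.} Suppose that $1|23$. By the exclusions, $n_{12}$ and $n_{14}$ span a plane $\Pi$, and $n_{24},n_{34}$ are independent. The relations in the triples $124$, $134$ and $234$ show in turn that $n_{24}$, $n_{34}$ and $n_{23}$ lie in $\Pi$.

If no triple is degenerate, realize $123$ and $124$ with the same $x_1,x_2$. The vector $n_{34}$ is parallel to both planes $x_1x_3x_4$ and $x_2x_3x_4$. If the four points are not coplanar, it is parallel to $x_3-x_4$ and we are done. So we may assume that all six directions lie in a plane $\Pi$.

\emph{Two-valued elements of $D$.} Call $S\subset I$ \emph{$\xi$-upper} if $\sca\xi{n_{ij}}\geq0$ for all $i\in S$ and $j\notin S$. Suppose first that $\xi$ is orthogonal to no direction. By (S2) applied to $(\xi,2\xi,3\xi,4\xi)$, the relation $\sca\xi{n_{ij}}>0$ is a total order. So there is exactly one $\xi$-upper set of each size, and (S2) and \eqref{eq:pair} give
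\begin{equation}\label{eq:upper}
\xi\one_S\in D\qquad\text{for every $\xi$-upper set }S.
\end{equation}
Apply this to $\eta+\eps\xi$ with $\eta\perp\Pi$, and let $\eps\downarrow0$. We find that $D$ contains $(\Pi^\perp)^I$. Intersecting each $D_S$ with $\Pi^S$ therefore gives a sorting system in $\Pi$, and we may assume that $d=2$.

Now \eqref{eq:upper} holds for every $\xi\neq0$. Indeed, by genericity the pairs whose direction is orthogonal to $\xi$ share an index $i$, and have the same direction $n_{ij}=\theta$. For small $\eps>0$, the set $S$ remains upper for $\xi+\eps\theta$ if $i\in S$, and for $\xi-\eps\theta$ if $i\notin S$.

\emph{Orientations.} The three numbers $\det(n_{ij},n_{ik})$, $\det(n_{jk},n_{ji})$ and $\det(n_{ki},n_{kj})$ are the coefficients of a linear relation between $n_{jk}$, $n_{ki}$ and $n_{ij}$. So at most one of them vanishes, and the others have a common sign $\chi(ijk)$, which is alternating in $i,j,k$. Define the normal $\nu_{ij}$ by $\sca{\nu_{ij}}v=\det(n_{ij},v)$. Then
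\begin{equation}\label{eq:orient}
\chi(ijk)>0\quad\Longrightarrow\quad\sca{\nu_{ij}}{n_{ik}}\geq0\ \text{ and }\ \sca{\nu_{ij}}{n_{jk}}\geq0,\ \text{ not both zero}.
\end{equation}
Let $1$ be the top index in the order given by some generic $\xi$. The vectors $n_{12},n_{13},n_{14}$ lie in an open half-plane and are not all equal. We can therefore number the other indices so that $\chi(123)$, $\chi(134)$ and $\chi(124)$ are positive. Two cases remain.

\emph{Convex position: $\chi(234)>0$.} Read indices modulo $4$; all cyclically ordered triples are then positive. By \eqref{eq:orient}, both $\{i\}$ and $\{i+1\}$ are $\nu_{i,i+1}$-upper.

Moreover, both $\{i,i+1\}$ and $\{i+1,i+2\}$ are $\nu_{i,i+2}$-upper. By symmetry, take $i=1$. Since $\nu_{31}=-\nu_{13}$, \eqref{eq:orient} shows that $\nu_{13}$ has nonnegative products with $n_{14},n_{34},n_{21},n_{23}$. Only $n_{24}$ remains. It is a nonnegative combination of $n_{21}$ and $n_{14}$, unless $n_{21}=-n_{14}$. In that event both vectors would be orthogonal to $\nu_{13}$, and the three directions at $1$ would be equal, which we have excluded.

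Consider the set of $z\in D$ whose cyclic shift $(z_{i-1})_i$ also lies in $D$. By (S3), it is a convex cone with empty interior. So it is annihilated by a nonzero linear form $\sum_i\sca{f_i}{z_i}$. By (S1) and \eqref{eq:upper}, it contains the constants and the families $\nu_{i,i+1}\one_{\{i\}}$ and $\nu_{i,i+2}\one_{\{i,i+1\}}$. Hence
$$\sum_if_i=0,\qquad f_i\in\Rsp n_{i,i+1},\qquad f_i+f_{i+1}\in\Rsp n_{i,i+2}.$$
Points with $x_{i+1}-x_i=f_i$ have the required property.

\emph{An inner point: $\chi(234)<0$.} Now $\chi(123)$, $\chi(243)$ and $\chi(413)$ are positive, as they would be for a point $3$ inside a triangle $124$. The determinants $\det(n_{31},n_{32})$, $\det(n_{32},n_{34})$ and $\det(n_{34},n_{31})$ are nonnegative. If two of these directions were equal, all three determinants would vanish, which is excluded. So they are positive, and $n_{13}$ is a positive combination of $n_{32}$ and $n_{34}$.

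Similarly, $\det(n_{12},n_{13})\geq0$ and $\det(n_{13},n_{14})\geq0$ rule out $1|24$. The same argument at $2$ and at $4$ shows that $124$ is a nondegenerate triangle. We have excluded that both $2|13$ and $4|13$ hold. After reflecting the plane and exchanging $2$ with $4$ if necessary, we assume that $4|13$ fails.

Realize the triples $124$ and $134$ with $\nr{x_1-x_4}=1$, and let $r_2=\nr{x_1-x_2}>0$ and $r_3=\nr{x_1-x_3}>0$ be the resulting lengths. Realize $123$ separately with $\nr{x_1-x_2}=r_2$, and write $\kappa r_3$, with $\kappa\geq0$, for the length of its side $13$. We show that $\kappa=1$. The three realizations then fit together, and they account for all six pairs.

Given $s_2,s_3,s_4>0$ and a large $R$, put
$$u_2=R^2\nu_{12}+s_2n_{12},\qquad u_4=R\nu_{41}+s_4n_{14}.$$
Let $u_3$ be the positive multiple of $n_{32}+n_{34}$ with $\sca{u_3}{n_{13}}=s_3$. It has positive products with $n_{32}$ and $n_{34}$ as well. By (S2), some rearrangement $z$ of $(0,u_2,u_3,u_4)$ lies in $D$. For large $R$, \eqref{eq:pair} and \eqref{eq:orient} restrict it as follows.
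\begin{itemize}
\item The vector $u_2$ is in position $1$ or $2$.
\item If $z_2=u_2$, then $u_4$ is in position $1$ or $4$.
\item If $z_1=u_2$, then $z_4=u_4$. This is because $\sca{\nu_{41}}{n_{42}}$ and $\sca{\nu_{41}}{n_{43}}$ are positive, as $4|12$ and $4|13$ both fail.
\end{itemize}
In each case, \eqref{eq:pair} also determines the positions of $u_3$ and $0$. So $z$ is one of
$$(u_2,0,u_3,u_4),\qquad(u_3,u_2,0,u_4),\qquad(u_4,u_2,u_3,0).$$
Suppose $z_1=u_j$, and let $k\notin\{1,j\}$. On the triple $(1,j,k)$ with its realization, compare $(u_j,0,u_k)$ with $(u_k,u_j,0)$. Inequality \eqref{eq:triple} gives $\nr{x_1-x_j}s_j\geq\nr{x_1-x_k}s_k$. Writing $\sigma_j=r_js_j$, we conclude that all positive $\sigma_2,\sigma_3,\sigma_4$ satisfy one of
$$\sigma_2\geq\max(\sigma_4,\kappa\sigma_3),\qquad\big(\sigma_3\geq\sigma_4\text{ and }\kappa\sigma_3\geq\sigma_2\big),\qquad\sigma_4\geq\max(\sigma_2,\sigma_3).$$
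If $\kappa\neq1$, take $\sigma_3=1$ and choose $\sigma_4,\sigma_2$ so that the sequence $1,\sigma_4,\sigma_2,\kappa$ is strictly monotone. All three alternatives then fail. Hence $\kappa=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANN} A.~Andoni, A.~Naor and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.

\bibitem{Bernard} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124, 2010.

\bibitem{BK} V.~I. Bogachev and A.~V. Kolesnikov. Mass transport generated by a flow of Gauss maps. \emph{J. Funct. Anal.}, 256, 2009.

\bibitem{BB} K.~Bo{\l}botowski and G.~Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.

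\bibitem{CGS} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41, 2010.

\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172, 2023.

\bibitem{EGH} I.~Ekeland, A.~Galichon and M.~Henry. Comonotonic measures of multivariate risks. \emph{Math. Finance}, 22, 2012.

\bibitem{Enflo} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8, 1969.

\bibitem{IT} P.~Indyk and N.~Thaper. Fast image retrieval via embeddings. In \emph{3rd International Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem{LM} C.~Letrouit and Q.~M\'erigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

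\bibitem{LA} C.~T. Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. Preprint, 2019.

\bibitem{McCann} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80, 1995.

\bibitem{Merigot} Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.

\bibitem{OpenAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Rio} E.~Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45, 2009.

\bibitem{Rockafellar} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.}, 17, 1966.

\bibitem{Ruan} Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

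\bibitem{SJ} S.~Shirdhonkar and D.~W. Jacobs. Approximate earth mover's distance in linear time. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2008.

\bibitem{Sinha} D.~P. Sinha. Manifold-theoretic compactifications of configuration spaces. \emph{Selecta Math.}, 10, 2004.

\bibitem{WW1} S.~Wang and X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.

\bibitem{WW2} S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

\bibitem{LOT} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.}, 101, 2013.

\end{thebibliography}

\end{document}
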